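\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Y}{\mathcal{Y}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Identification and estimation of generalized additive sample selection models with unknown copula and unknown exponential family}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Corrections for non-random sample selection usually rely on an excluded variable, on parametric distributions, or on units that are selected almost surely. We study a model with none of these. The outcome follows an unknown natural exponential family whose parameter is an unknown continuous function of the covariates. It is linked to selection by an unknown copula that is free of the covariates and gives every range of outcomes some chance of being selected. We require the natural parameter to vary along level sets of the selection probability. Among families with a smooth positive density on an interval, and copulae with a positive continuous density, we prove that the outcome distribution is identified if and only if the family is neither normal nor gamma. Count families with regular tails are identified unless the tail is exactly geometric. With additive predictors of smoothness $s\ge2$, a smooth non-exceptional family and a smooth copula, a likelihood estimator recovers the outcome predictor, up to its arbitrary constant, with integrated squared error $O(n^{-2s/(2s+1)})$ on interior compact sets where a rank condition holds. This is the optimal rate in the absence of selection. The outcome mean, including its level, is recovered there at the same rate up to a factor $\log^2n$.

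\textbf{Key Words:} copula, exclusion restriction, generalized additive model, identification, natural exponential family, non-random sample selection.
\end{abstract}

\section{Introduction}

Wages are recorded for people who work, and medical costs for people who seek care. When the unobserved factors that decide who is recorded also affect the outcome, a regression fitted to the recorded cases does not describe the population. A sample selection model recovers the population regression from assumptions on the joint behavior of outcome and selection. The main question about any such model is which of those assumptions the answer depends on.

Heckman (1979) assumed bivariate normality, and Smith (2003) replaced it by parametric margins joined by a parametric copula. Wojty\'s and Marra (2015) combined the copula approach with generalized additive models (GAMs). Their outcome follows a given exponential family, both equations have smooth additive predictors, and the copula is known up to one parameter. Wojty\'s, Marra and Radice (2018) allow further parametric margins. The user of these methods has to choose the outcome family and the copula, and is usually also advised to find a variable that affects selection but not the outcome.

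Much work has gone into relaxing these requirements. With an excluded variable, Ahn and Powell (1993) and Das, Newey and Vella (2003) drop the distributional assumptions. The level of the regression is then recovered from units with selection probability near one (Andrews and Schafgans, 1998). Arellano and Bonhomme (2017) identify the outcome distribution from an excluded variable together with such units or with an analytic copula. Chernozhukov, Fern\'andez-Val and Luo (2018) exclude a variable from both the outcome and a local dependence parameter.

Without an excluded variable, Honor\'e and Hu (2020) obtain bounds. Escanciano, Jacho-Ch\'avez and Lewbel (2016), Pan and Zhang (2024) and Kim and Lee (2026) identify a linear outcome index through nonlinearity of the selection equation, which leaves the intercept undetermined. D'Haultf\oe uille and Maurel (2013) restrict selection at extreme outcomes. Miao, Ding and Geng (2016) and, for counts, Morozov (2026) use parametric distributions. Exponential families with unknown carrier measure were introduced to regression by Rathouz and Gao (2009). Chan (2013) estimates their slopes when the selection probability is a function of the outcome times a function of the covariates.

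Our aim is to determine what is identified in the model of Wojty\'s and Marra when neither the copula nor the exponential family is specified and no variable is excluded. Suppose that the outcome predictor varies among units with the same selection probability. We show that, under mild regularity conditions, the whole conditional distribution of the outcome is identified unless the family is normal, gamma, or a count family with an exactly geometric tail (Theorem~\ref{th:id}). The normal, gamma and geometric families are true exceptions, and an excluded variable does not rescue them (Theorem~\ref{th:exc}). For continuous outcomes, the exceptions are thus precisely the two families implemented by Wojty\'s and Marra. We also show that, for smooth additive models outside the exceptions, the additional unknowns do not slow the rate of convergence of the outcome predictor (Theorem~\ref{th:rate}). That result holds on interior sets where a rank condition is met, and does not cover counts.

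The key observation is that the logarithm of the observed density is linear in the unknown functions once the copula term is written as a function of the observed rank. Identification and stability then reduce to one linear functional equation. Its solution extends the classical fact that transformation models within exponential families are of normal or gamma type (Ferguson, 1962; Borges and Pfanzagl, 1965; see also Piccioni, Ko{\l}odziejek and Letac, 2020). No group is given in our problem, and the proof goes through an algebraic curve instead.

Section~\ref{s:model} sets out the model and Section~\ref{s:id} treats identification. Section~\ref{s:est} defines an estimator, whose risk is bounded in Section~\ref{s:asy}. Section~\ref{s:disc} discusses consequences and limitations. The lemmas are proved in the Appendix.

\section{Generalized sample selection model}\label{s:model}

\subsection{Random component}

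Let $X$ be a covariate vector with support $[0,1]^D$, let $Y_1^*$ be a latent selection variable, and let $Y_2^*$ be the outcome. We observe $X$, $Y_1=\mathbf 1(Y_1^*>0)$ and $Y_2=Y_1Y_2^*$.

A \emph{carrier} is a measure $\nu$ on $\R$, not concentrated at a point, for which $b(t)=\log\int e^{ty}\nu(dy)$ is finite on an interval with non-empty interior $\Theta$. It generates the laws
\[
P_t(dy)=e^{ty-b(t)}\nu(dy),\qquad t\in\Theta,
\]
with distribution functions $F_t$ and means $\mu(t)=b'(t)$. The carrier is unknown, so it absorbs any constant dispersion or shape parameter. We call $\nu$ \emph{normal} if the $P_t$ are normal laws. We call it \emph{gamma} if they are gamma laws, up to a common shift and possibly a reflection. Whenever $0<F_t(y)<1$,
\begin{equation}\label{eq:M}
M_t(y):=-\partial_tF_t(y)=\int_{(-\infty,y]}\{\mu(t)-z\}P_t(dz)>0 .
\end{equation}
We repeatedly use the fact that a signed measure is determined by its Laplace transform on any interval of absolute convergence.

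Given $X=x$, we assume that $Y_1^*\sim N(\eta_1(x),1)$, that $Y_2^*\sim P_{\eta_2(x)}$, and that the pair has a copula $C$ which does not depend on $x$. The selection probability is $p(x)=\Phi(\eta_1(x))$. In terms of the rotated copula $G(u,v)=v-C(1-u,v)$,
\begin{equation}\label{eq:H}
H(y|x):=\PP(Y_1=1,\,Y_2^*\le y\mid X=x)=G\big(p(x),F_{\eta_2(x)}(y)\big).
\end{equation}
Our only standing condition on the copula is that $G(u,\cdot)$ is strictly increasing for every $u>0$. This says that every interval of outcome ranks has some chance of being selected.

\subsection{Systematic component}

For identification, $\eta_1:[0,1]^D\to\R$ and $\eta_2:[0,1]^D\to\Theta$ are arbitrary continuous functions of the same covariates. The probit and canonical links are therefore not restrictive, and $p$ is bounded away from one. Additivity is imposed only in Sections~\ref{s:est} and~\ref{s:asy}.

We call $S=(\nu,\eta_1,\eta_2,G)$ a \emph{structure}. Two structures $S$ and $\tilde S$ are \emph{equivalent} if they give the same law of $(X,Y_1,Y_2)$. By continuity in $x$, this means that $p=\tilde p$ and $H=\tilde H$ everywhere. The outcome distribution is \emph{identified at} $S$ if every equivalent structure satisfies
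\[
\tilde P_{\tilde\eta_2(x)}=P_{\eta_2(x)}\quad\text{for all }x .
\]
Replacing $(\nu,\eta_2)$ by $(e^{-dy}\nu,\eta_2+d)$ leaves these laws unchanged. Hence $\eta_2$ is defined only up to a constant, whereas the mean $\mu(\eta_2(x))$ has no such ambiguity.

\section{Identification}\label{s:id}

An \emph{exponential tail} of $\nu$ is an open half-line on which $\nu$ has a density $Ke^{ay}$ with $K>0$. We use the following assumptions. They concern the true structure only, and competing structures need not satisfy them.

\begin{description}
\item[A1.] For a dense set of $x$, the value $\eta_2(x)$ belongs to a non-degenerate interval contained in $\{\eta_2(x'):p(x')=p(x)\}$.
\item[A2.] On some open interval $J$ that meets no exponential tail, $\nu$ has a density $e^{c}$ with $c\in C^1(J)$.
\item[A3.] The carrier has masses $\nu_k>0$ at $k=0,1,2,\ldots$ and no other mass. The ratios $\rho_k=\nu_{k+1}/\nu_k$ converge, and $\log\rho_k=o(k)$.
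\end{description}

Assumption A1 holds if $\eta_1$ and $\eta_2$ are $C^1$ with linearly independent gradients on a dense set. Two linear predictors with linearly independent coefficient vectors are an example.

Assumption A2 allows atoms and singular parts outside $J$. It covers the inverse Gaussian and the compound Poisson--gamma families. It also holds for every carrier that is concentrated on an open interval and has a positive $C^1$ density there, other than the exponential member of the gamma class. Indeed, if no $J$ exists, then the log-density is affine on the whole interval.

Assumption A3 covers the Poisson, negative binomial and Conway--Maxwell--Poisson families.

\begin{theorem}\label{th:id}
Let A1 hold. The outcome distribution is identified if either
\begin{enumerate}
\item[(a)] A2 holds and $\nu$ is neither normal nor gamma, or
\item[(b)] A3 holds and the sequence $\rho_k$ is not eventually constant.
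\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:exc}
Let the family be normal, gamma or geometric, and let $G$ have a positive continuous density on $(0,1)^2$. Then, whatever $\eta_1$ and $\eta_2$ are, there is an equivalent structure whose family is of the same type and whose outcome mean is different at every $x$.
\end{theorem}

\begin{corollary}
Let A1 hold, let $G$ have a positive continuous density on $(0,1)^2$, and let $\nu$ be concentrated on an open interval with a positive $C^1$ density there. Then the outcome distribution is identified if and only if $\nu$ is neither normal nor gamma.
\end{corollary}

The proof of Theorem~\ref{th:id} rests on two lemmas, which are proved in the Appendix.

\begin{lemma}\label{l:key}
Let A2 hold, with $\nu$ neither normal nor gamma, and let $\Omega\subset\Theta\times J$ be open and convex. Suppose that $h,\psi,A,B$ are locally integrable on the ranges of their arguments and that
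\begin{equation}\label{eq:fe}
h(F_t(y))=\psi(t)y+A(t)+B(y)\quad\text{for almost all }(t,y)\in\Omega .
\end{equation}
Then $h$, $\psi$ and $A$ are almost everywhere constant, and so $B$ is affine with slope $-\psi$.
\end{lemma}

\begin{lemma}\label{l:count}
Let A3 hold, with $\rho_k$ not eventually constant, and let $\tilde\nu$ be any carrier. Let $T$ be an increasing homeomorphism of $[0,1]$, and let $\varphi:I\to\tilde\Theta$ be continuous and strictly increasing on a non-degenerate interval $I\subset\Theta$. If
\begin{equation}\label{eq:T}
T(F_t(y))=\tilde F_{\varphi(t)}(y)\quad\text{for all }t\in I,\ y\in\R,
\end{equation}
then $\tilde F_{\varphi(t)}=F_t$ for all $t\in I$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:id}]
Let $\tilde S$ be equivalent to $S$. Take a point $x$ and an interval $I$ as in A1. Put $u=p(x)$ and $T=\tilde G(u,\cdot)^{-1}\circ G(u,\cdot)$. For $t\in I$, choose $x'$ with $p(x')=u$ and $\eta_2(x')=t$, and set $\varphi(t)=\tilde\eta_2(x')$. Then \eqref{eq:H} gives \eqref{eq:T}.

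Fix $y$ with $0<F_t(y)<1$ and apply \eqref{eq:M} to both families. This shows that $\varphi(t)$ does not depend on the choice of $x'$, and that $\varphi$ is continuous and strictly increasing. By continuity, first in $t$ and then in $x$, it suffices to prove $\tilde F_{\varphi(t)}=F_t$ for a dense set of $t\in I$. In case (b) this is Lemma~\ref{l:count}.

In case (a), let $t_0$ be an interior point of $I$ at which the monotone function $\varphi$ is differentiable. Such points are dense. For $y\in J$, equations \eqref{eq:M} and \eqref{eq:T} show that $T$ is differentiable at $F_{t_0}(y)$, with
\[
T'(F_{t_0}(y))=\varphi'(t_0)\,\tilde M_{\varphi(t_0)}(y)/M_{t_0}(y).
\]
By \eqref{eq:T}, $\tilde\nu$ has no atoms in $J$, so the right side is continuous in $y$. Moreover $\varphi'(t_0)>0$, since otherwise $T$ would be constant on $F_{t_0}(J)$. Thus $T'$ is continuous and positive on the open interval $F_{t_0}(J)$.

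On a small rectangle around a point $(t_0,y_0)$ with $y_0\in J$, we may therefore differentiate \eqref{eq:T} in $y$. It follows that $\tilde\nu$ has a positive continuous density $e^{\tilde c}$ near $y_0$, and that
\[
\log T'(F_t(y))=\{\varphi(t)-t\}y+\{b(t)-\tilde b(\varphi(t))\}+\{\tilde c(y)-c(y)\}.
\]
By Lemma~\ref{l:key}, near $t_0$ we have $\varphi(t)=t+d$, and $b(t)-\tilde b(t+d)$ is constant. Hence $e^{dy}\tilde\nu$ is a multiple of $\nu$, and $\tilde F_{\varphi(t_0)}=F_{t_0}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exc}]
Let $\bar u=\max p<1$. Suppose that $T$ is an increasing homeomorphism of $[0,1]$ such that
\begin{equation}\label{eq:adm}
v\mapsto T(v)-G(\bar u,v)\ \text{ is non-decreasing.}
\end{equation}
Define $\tilde G(u,v)=G(u,T^{-1}(v))$ for $u\le\bar u$, and interpolate linearly in $u$ up to $\tilde G(1,v)=v$. By \eqref{eq:adm}, $\tilde G$ is a copula, and its sections are strictly increasing. If also $\tilde F_{\tilde\eta_2(x)}=T\circ F_{\eta_2(x)}$ for all $x$, then $(\tilde\nu,\eta_1,\tilde\eta_2,\tilde G)$ is equivalent to $S$.

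Almost everywhere, $\partial_vG(\bar u,v)$ is at most one, and it is bounded away from one on compact subsets of $(0,1)$. So \eqref{eq:adm} holds for $T_\varepsilon$ with small $\varepsilon>0$, provided that $T_\varepsilon'\ge1$ outside a fixed compact subset of $(0,1)$ and $T'_\varepsilon\to1$ uniformly on that subset.

In the normal case the outcome is an affine function, depending on $x$, of a standard normal variable $Z$. Put $\ell(z)=z+z^2$. In the gamma case the same is true with $Z$ gamma of shape $\kappa$ and rate one. Put $\ell(z)=2z-\kappa\log z$. In either case, multiply the density of $Z$ by $e^{\varepsilon\ell}$ and normalize. This gives another normal or gamma law with a different mean, and the outcome again follows a natural exponential family of the same type. The map $T_\varepsilon$ from old to new ranks does not depend on $x$. Its derivative is the density ratio $\exp\{\varepsilon\ell(z)+O(\varepsilon)\}$, where the $O(\varepsilon)$ term is free of $z$. Since $\ell\to\infty$ at both ends of the support, $T_\varepsilon$ has the required properties.

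A geometric outcome can be written as $\lfloor Z/|\eta_2(x)|\rfloor$ with $Z$ standard exponential. Take $\ell(z)=z$, which deals with the end $v=1$. The positive values of $F_{\eta_2(x)}$ are all at least some $v_0>0$. We may thus redefine $T_\varepsilon$ to be the identity on $[0,v_0/2]$ and linear on $[v_0/2,v_0]$, which deals with the end $v=0$.
\end{proof}

\noindent\textbf{Remark.} In case (a) of Theorem~\ref{th:id}, if $\nu$ has no atoms, then \eqref{eq:H} also identifies $G(u,\cdot)$ for every $u$ in the range of $p$.

\section{Estimation}\label{s:est}

Fix an integer $s\ge2$, constants $L>1$ and $\delta\in(0,1/4)$, a compact interval $\T$, and a bounded interval $J=(y_-,y_+)$. Let $\M$ be the class of structures with the following properties.

\begin{description}
\item[B1.] For $l=1,2$, $\eta_l(x)=\sum_{j=1}^D\eta_{lj}(x_j)$ with $\|\eta_{lj}\|_{C^s}\le L$. The values of $\eta_2$ lie in $\T$.
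\item[B2.] $|b|\le L$ on the $1/L$-neighborhood of $\T$. On $\bar J$ the carrier has a density $e^c$ with $\|c\|_{C^s}\le L$.
\item[B3.] For all $x$, $t\in\T$ and $y\in\bar J$, both $p(x)$ and $F_t(y)$ lie in $[2\delta,1-2\delta]$. On $[\delta,1-\delta]^2$ we have $\|G\|_{C^{2s+1}}\le L$ and $\partial_vG\ge1/L$.
\end{description}

No smoothness is required of $\nu$ outside $\bar J$, or of $G$ near the boundary of the unit square. For large $L$, this admits any given non-degenerate Gaussian, Frank, Gumbel or Joe copula, or Clayton copula with positive parameter.

Let $Z$ record whether a unit is selected and, if it is, its outcome censored at $y_-$ and $y_+$. Take Lebesgue measure on $J$ plus three unit masses as the dominating measure. The conditional density $q_S(z|x)$ equals $1-p(x)$, $H(y_-|x)$ and $p(x)-H(y_+|x)$ at the three atoms. For $y\in J$,
\begin{equation}\label{eq:q}
q_S(y|x)=\partial_vG\big(p(x),F_{\eta_2(x)}(y)\big)\exp\{\eta_2(x)y-b(\eta_2(x))+c(y)\}.
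\end{equation}
On $\M$ these densities lie between two positive constants.

Let $\varepsilon_n=n^{-s/(2s+1)}$. Let $\M_n$ be a smallest subset of $\M$ whose densities approximate every $q_S$, $S\in\M$, within $\varepsilon_n$ in the supremum norm. From $n$ independent observations, the estimator is
\[
\hat S=(\hat\nu,\hat\eta_1,\hat\eta_2,\hat G)\in\arg\max_{S'\in\M_n}\sum_{i=1}^n\log q_{S'}(Z_i|X_i).
\]
We write $\hat\mu$ for the mean function of $\hat\nu$.

\section{Asymptotic theory}\label{s:asy}

Let $\K$ be a compact subset of $(0,1)^D$. We assume the following of the true structure $S\in\M$ and of the design.

\begin{description}
\item[B4.] The carrier $\nu$ is neither normal nor gamma, and $J$ meets no exponential tail of $\nu$.
\item[B5.] The Gram determinant of $\nabla\eta_1$ and $\nabla\eta_2$ is at least $1/L$ on $\K$. The vector $X$ has a density which is at least $1/L$ on $[0,1]^D$.
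\end{description}

The symbol $\lesssim$ denotes inequality up to a constant that depends only on $\M$, $\K$ and $\nu$.

\begin{theorem}\label{th:rate}
Under B1--B5, for $n\ge2$,
\begin{align*}
\E\inf_{d\in\R}\int_\K\{\hat\eta_2(x)-\eta_2(x)-d\}^2dx&\lesssim n^{-2s/(2s+1)},\\
\E\int_\K\{\hat\mu(\hat\eta_2(x))-\E(Y_2^*|X=x)\}^2dx&\lesssim n^{-2s/(2s+1)}\log^2n .
\end{align*}
\end{theorem}

The first rate is the one given by Wojty\'s and Marra (2015) for splines of degree $s-1$ with a known family and a parametric copula. The proof needs a quantitative form of Lemma~\ref{l:key} and the stability bound that follows from it. Both are proved in the Appendix.

\begin{lemma}\label{l:closed}
Let $\nu$ be as in Lemma~\ref{l:key}. Let $\Omega$ be an open disc with center $(t_0,y_0)$ and radius $\varrho$, whose closure lies in $\Theta\times J$. Let $I_0$ and $J_0$ be the intervals of length $\varrho$ centered at $t_0$ and $y_0$. There is a constant $K=K(\nu,\Omega)$ such that, for all bounded measurable $h,\psi,A,B$,
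\[
\|\psi-d\|_{L^2(I_0)}+\inf_{e\in\R}\|A-e\|_{L^2(I_0)}\le K\,\big\|h(F_t(y))+\psi(t)y+A(t)+B(y)\big\|_{L^2(\Omega)},
\]
where $-d$ is the least squares slope of $B$ on $J_0$.
\end{lemma}

\begin{lemma}\label{l:stab}
Let $S$ satisfy B1--B5. For any $\tilde S\in\M$, put $\Delta=\|q_{\tilde S}-q_S\|_{L^2(dz\,dx)}$. Then
\[
\inf_d\|\tilde\eta_2-\eta_2-d\|_{L^2(\K)}\lesssim\Delta,\qquad
\|\tilde\mu(\tilde\eta_2)-\mu(\eta_2)\|_{L^2(\K)}\lesssim\Delta\log(3+1/\Delta).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
In the supremum norm, $q_S$ is a Lipschitz function of the following ingredients:
\begin{itemize}
\item the univariate functions $\eta_{lj}$, $c$, $b|_\T$ and $t\mapsto F_t(y_-)$ on $\T$;
\item the bivariate functions $G$ and $\partial_vG$ on $[\delta,1-\delta]^2$.
\end{itemize}
The first group is bounded in $C^s$. For $b$ and $F_t(y_-)$ this follows from B2 and Cauchy's estimates for the Laplace transforms. The second group is bounded in $C^{2s}$. A $C^m$ ball on a $k$-dimensional cube has $\varepsilon$-entropy $O(\varepsilon^{-k/m})$ in the supremum norm (van der Vaart and Wellner, 1996, Theorem 2.7.1). Hence $\log|\M_n|\lesssim\varepsilon_n^{-1/s}=n\varepsilon_n^2$.

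The next step is a standard argument in the style of Barron and Cover (1991). Let $a(S')=\E\{q_{S'}(Z|X)/q_S(Z|X)\}^{1/2}$ for fixed $S'$. Then
\[
\E\sum_{S'\in\M_n}a(S')^{-n}\prod_{i=1}^n\{q_{S'}(Z_i|X_i)/q_S(Z_i|X_i)\}^{1/2}=|\M_n| .
\]
Keep only the term $S'=\hat S$ and apply Jensen's inequality. The likelihood at $\hat S$ is at least the likelihood at a fixed $S_n\in\M_n$ with $\|q_{S_n}-q_S\|_\infty\le\varepsilon_n$. Therefore
\[
\E\{-\log a(\hat S)\}\le\tfrac12\E\log\frac{q_S(Z|X)}{q_{S_n}(Z|X)}+\frac{\log|\M_n|}{n}\lesssim\varepsilon_n^2,
\]
where the Kullback--Leibler divergence is bounded by the $\chi^2$ divergence.

The densities are bounded above, so $\hat\Delta=\|q_{\hat S}-q_S\|_{L^2}$ satisfies $\hat\Delta^2\lesssim1-a(\hat S)\le-\log a(\hat S)$. Thus $\E\hat\Delta^2\lesssim\varepsilon_n^2$. Both assertions follow from Lemma~\ref{l:stab} and the inequality $\Delta^2\log^2(3+1/\Delta)\lesssim(\Delta^2+n^{-1})\log^2n$.
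\end{proof}

\noindent\textbf{Remark.} The first rate is the usual one for a GAM without selection (Stone, 1986), and it cannot be improved. Suppose that $\K$ contains a cube, and take a structure with the independence copula that lies strictly within the bounds of B1 and B5. Add $\kappa m^{-s}\sum_j\pm\chi(mx_1-j)$ to $\eta_2$. Here $\chi\ne0$ is smooth with mean zero and support in $(0,1)$, $m\asymp n^{1/(2s+1)}$, and $\kappa$ is small. All these structures satisfy B1--B5 with the same $\nu$. Changing one sign gives a Kullback--Leibler divergence of $O(\kappa^2nm^{-2s-1})=O(\kappa^2)$ for the sample. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then bounds the maximal risk of any estimator below by a multiple of $m^{-2s}$.

\section{Discussion}\label{s:disc}

Under the stated assumptions, and outside the normal, gamma and geometric-tailed families, the observed data determine the outcome distribution without a choice of copula, a choice of family or an excluded variable. We close with some comments on the scope of this conclusion.

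\begin{itemize}
\item Two structural assumptions carry the result: the covariates act on the outcome by exponential tilting, and the copula is free of the covariates. The second cannot simply be dropped. If a unit with outcome $y$ is selected with probability $\pi(y)\in(0,1)$, the data are the same as under independent selection with carrier $\pi\nu$.

\item The results apply to a binary treatment with unobserved confounding. Suppose that each potential outcome, together with the indicator that it is observed, satisfies the conditions of Theorem~\ref{th:id} with its own carrier and copula. Then both potential outcome distributions are identified. So are the average and quantile treatment effects, without an instrument.

\item The constants in Theorem~\ref{th:rate} depend on $\nu$. In view of Theorem~\ref{th:exc}, poor accuracy should be expected for nearly normal or nearly gamma outcomes.

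\item The estimator $\hat S$ is a theoretical device, and we have not studied it numerically. Lemma~\ref{l:stab} is deterministic, so it converts a rate for the observed density into a rate for the outcome equation for any estimator in $\M$, including a constrained penalized spline fit.
\end{itemize}

Outcomes with finitely many values are not covered. Rates for counts and limit distributions remain open.

\appendix
\section{Proofs of Lemmas}

\begin{proof}[Proof of Lemma~\ref{l:key}]
It is enough to treat a rectangle, which we denote by $I\times J$. Write $f_t(y)=e^{ty-b(t)+c(y)}$ and $\tau_t(y)=M_t(y)/f_t(y)>0$. The function $\tau_t$ is the Stein kernel of $P_t$. Since $\partial_yM_t=(\mu(t)-y)f_t$,
\begin{equation}\label{eq:stein}
\frac{\partial_y\tau_t(y)}{\tau_t(y)}+t+c'(y)=\frac{\mu(t)-y}{\tau_t(y)} .
\end{equation}

We first note that $\mu$ is not a M\"obius function of $t$ on any interval. If it were, then either $b$ would be quadratic, or $b(t)=\beta t-\kappa\log|t_*-t|+\text{const}$ with $\kappa>0$. The carrier would then be normal or gamma.

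\emph{Step 1: regularity.} The function $F_t(y)$ is $C^2$ in $(t,y)$, and so is its inverse $Q_t(v)$ in the variable $y$. For $\chi\in C_c^\infty(J)$, the integral
\[
\int h(F_t(y))\chi(y)\,dy=\int h(v)\chi(Q_t(v))\,\partial_vQ_t(v)\,dv
\]
is therefore $C^1$ in $t$. Two choices of $\chi$ with linearly independent vectors $(\int\chi,\int y\chi)$ show that $\psi$ and $A$ have $C^1$ versions. Fixing $y$ in \eqref{eq:fe} and using \eqref{eq:M} gives a $C^1$ version of $h$, and then we get one of $B$. For these versions \eqref{eq:fe} holds everywhere.

Put $w=B'$. Differentiation gives $h'(F_t)f_t=\psi+w$ and $-h'(F_t)M_t=\psi'y+A'$. Hence
\begin{equation}\label{eq:tau}
\tau_t(y)\{w(y)+\psi(t)\}=-\psi'(t)y-A'(t).
\end{equation}
This shows that $w$ is $C^1$. Evaluated at two values of $y$, it is a linear differential system for $(\psi,A)$ with smooth coefficients, so $\psi$ and $A$ are smooth.

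If $\psi'$ and $A'$ vanish identically, then so does $h'$, and the lemma follows. We assume otherwise and derive a contradiction, shrinking the rectangle when convenient.

\emph{Step 2: $\psi$ is constant.} We may assume $A'\neq0$. By \eqref{eq:tau}, $\tau_t(y)=\tau^*(y)/a(t)$ with $a=-1/A'$ and $\tau^*=1/(w+\psi)$. Substitute this in \eqref{eq:stein} and differentiate in $t$. The result is $\tau^*(y)=(a\mu)'(t)-a'(t)y$. So $a\mu$ and $a$ are affine, and $\mu$ is M\"obius, a contradiction.

From now on we may assume $\psi'\ne0$. We use $r=-\psi(t)$ as the parameter, and shrink the rectangle so that $w(y)\ne r$ on it. Define smooth functions of $r$ by
\[
\sigma=dt/dr\neq0,\qquad m=-A'/\psi',\qquad k=\sigma(\mu-m).
\]
Then \eqref{eq:tau} reads $\tau=(y-m)/\{\sigma(w-r)\}$. In particular $y\ne m$, and \eqref{eq:stein} becomes
\begin{equation}\label{eq:main}
c'(y)=\frac{w'}{w-r}-\{\sigma(w-r)+t\}+\frac{k(w-r)-1}{y-m}.
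\end{equation}

\emph{Step 3: $w$ is constant.} The right side of \eqref{eq:main} is then a rational function of $y$ that does not depend on $r$. So $t_*=\sigma(w-r)+t$ and $\kappa=k(w-r)-1$ are constants. With $\lambda=t_*-t\ne0$ we have $\mu=m+(\kappa+1)/\lambda$. If $\kappa\ne0$, the pole $m$ is also constant, and $\mu$ is M\"obius.

If $\kappa=0$, then $e^{c(y)}=Ke^{-t_*y}$ and $\tau=(y-\mu+1/\lambda)/\lambda$. For fixed $y\in J$ it follows that
\[
\partial_t\{1-F_t(y)\}=\tau_t(y)f_t(y)=\partial_t\{K\lambda^{-1}e^{-\lambda y-b(t)}\}.
\]
Hence, for some constant $K_0$,
\[
\int\{\mathbf 1(z>y)-K_0\}e^{tz}\nu(dz)=K\lambda^{-1}e^{-\lambda y}.
\]
If $\lambda>0$, the right side is the Laplace transform of $Ke^{-t_*z}dz$ on $(y,\infty)$. If $\lambda<0$, it is that of $-Ke^{-t_*z}dz$ on $(-\infty,y)$. One of these half-lines is therefore an exponential tail, contrary to A2.

\emph{Step 4: $w$ is not constant; reduction to a rational function.} We may assume $w'\ne0$. Differentiating \eqref{eq:main} in $r$ gives $w'(y)=R_r(y,w(y))$, where
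\[
R_r(y,w)=(w-r)^2\left[\frac{d\sigma}{dr}(w-r)-\frac{\partial}{\partial r}\,\frac{k(w-r)-1}{y-m}\right].
\]
In particular, $w$ is analytic. As a function of two free variables, $R_r$ is rational in $y$ and polynomial in $w$, and it vanishes at $w=r$. If it were the same function for all $r$, it would vanish identically, contrary to $w'\neq0$. So some non-zero difference $R_{r_1}-R_{r_2}$ vanishes on the graph of $w$. This graph therefore lies on an irreducible algebraic curve.

Let $\Sigma$ be the compact Riemann surface that normalizes the curve. Then $y$ and $w$ are non-constant meromorphic functions on $\Sigma$, and the map $(y,w)$ is injective outside a finite set. Consider the meromorphic differential
\begin{equation}\label{eq:omega}
\omega=\frac{dw}{w-r}-\{\sigma(w-r)+t\}\,dy+\{k(w-r)-1\}\frac{dy}{y-m}.
\end{equation}
By \eqref{eq:main} and the identity theorem, $\omega$ does not depend on $r$.

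For all but finitely many $r$, at every point with $w=r$ both $y$ and $\omega$ are regular. The pole of the first term of \eqref{eq:omega} at such a point must be cancelled by the last term, which forces $y=m(r)$ there. By injectivity, for all but finitely many $r$ there is only one such point. Thus $w$ has degree one. Consequently $\Sigma$ is the Riemann sphere with coordinate $w$, and
\[
y=\Y(w),\qquad m(r)=\Y(r),\qquad \mu=\Y(r)+k/\sigma
\]
for a non-constant real rational function $\Y$.

\emph{Step 5: the poles of $\Y$.} Let $a$ be a pole of $\Y$, of order $j$. If $a$ is finite, only the middle term of \eqref{eq:omega} can have a pole of order $j+1$ there. So $\sigma(a-r)+t$ is constant in $r$, that is, $(a-r)\,d\sigma/dr=0$. If $a=\infty$, only the term $\sigma w\,dy$ has a pole of order $j+2$. In both cases $\sigma$ is constant, and $t$ is affine in $r$. The middle term of \eqref{eq:omega} is then free of $r$, and hence so is
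\[
\omega^*=\frac{dw}{w-r}+\{k(w-r)-1\}\frac{d\Y(w)}{\Y(w)-\Y(r)} .
\]
Taking the residue of $\omega^*$ at a finite pole of $\Y$, or the coefficient of its double pole at infinity, we find
\begin{equation}\label{eq:k}
k(r)=\frac{\text{const}}{r-a}\ \text{ if $a$ is a finite pole},\qquad k(r)=\text{const}\ \text{ if $\infty$ is a pole}.
\end{equation}
If $\Y$ has degree one, \eqref{eq:k} shows that $\mu=\Y(r)+k/\sigma$ is M\"obius, a contradiction.

So $\Y$ has degree at least two. For all but finitely many $r$, the roots of $\Y(w)=\Y(r)$ are finite and simple, and they are not poles of $\omega^*$. At a root $w_1\neq r$, the residue $k(w_1-r)-1$ must therefore vanish. Hence $k\ne0$, and there is only one such root. Thus $\Y$ has degree two, and $r\mapsto w_1=r+1/k(r)$ is the M\"obius involution that exchanges its two sheets.

Since $k\ne0$, \eqref{eq:k} allows only one pole, which must be double. It is not at infinity, because a non-zero translation is not an involution. So $k=\kappa/(r-a)$ with $a$ real, and $w_1-a=(1+1/\kappa)(r-a)$. This is an involution only for $\kappa=-1/2$. Therefore $\Y$ is even about $a$:
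\[
\Y(w)=\beta+\frac{\alpha}{(w-a)^2},\quad\alpha\ne0,\qquad k(r)=-\frac1{2(r-a)} .
\]

\emph{Step 6: the remaining case.} Direct substitution gives $\omega^*=dw/(w-a)$. Write $t=t_*+\sigma(r-a)$, and put
\[
\lambda=t_*-t,\qquad\gamma=\alpha\sigma^2,\qquad z=y-\beta,\qquad\zeta=-2\sigma\alpha/(w-a),
\]
so that $\zeta^2=4\gamma z$. Integrating $dc=\omega^*-\{\sigma(w-a)+t_*\}dy$ shows that, on $J$,
\begin{equation}\label{eq:last}
e^{c(y)}\propto|z|^{-1/2}e^{-t_*y}e^{\zeta}.
\end{equation}

On the other hand, $\mu=\beta+\gamma/\lambda^2+1/(2\lambda)$, so $e^{b(t)}\propto e^{\beta t}|\lambda|^{-1/2}e^{\gamma/\lambda}$. Expansion in powers of $\gamma$ gives
\[
|\lambda|^{-1/2}e^{\gamma/\lambda}=\int_{\{\lambda z>0\}}e^{-\lambda z}(\pi|z|)^{-1/2}\cosh(2\sqrt{\gamma z})\,dz .
\]
So $\nu$ is carried by a half-line, on which its density is proportional to $|z|^{-1/2}e^{-t_*y}\cosh\zeta$. This contradicts \eqref{eq:last}, because $e^\zeta/\cosh\zeta$ is not constant on $J$.
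\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:count}]
By \eqref{eq:T}, $\tilde\nu$ also has positive masses at the non-negative integers and no other mass. For $k\ge1$ let $\Lambda_k(t)=-\log P_t(Y\ge k)$, and define $\tilde\Lambda_k$ in the same way. Then \eqref{eq:T} gives an increasing homeomorphism $U$ of $[0,\infty)$ with
\begin{equation}\label{eq:U}
U(\Lambda_k(t))=\tilde\Lambda_k(\varphi(t)),\qquad t\in I,\ k\geq1 .
\end{equation}
For either family,
\begin{equation}\label{eq:dL}
-\Lambda_k'(t)=k-\mu(t)+e_k(t)>0,\qquad e_k(t)=\E_t(Y-k\mid Y\ge k)=\sum_{j\ge1}e^{\Lambda_k(t)-\Lambda_{k+j}(t)}.
\end{equation}
The function $e_k$ is increasing, since its derivative is a conditional variance. Fix $[t_1,t_2]\subset I$ with $t_1<t_2$. By continuity, it suffices to prove the conclusion on some subinterval of it.

\emph{Step 1: tail estimates.} We have $e^{t_2}\lim\rho_k<1$, because $t_2\in\Theta$. So there is $\varepsilon>0$ such that, for large $k$ and all $t\in[t_1,t_2]$, $P_t(Y\ge k+1)\le e^{-\varepsilon}P_t(Y\ge k)$. Consequently $P_t(Y=k+1)\ge\rho_ke^t(1-e^{-\varepsilon})P_t(Y\ge k)$. Using A3 and \eqref{eq:dL}, we obtain, uniformly on $[t_1,t_2]$ and for large $k$,
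\begin{equation}\label{eq:gap}
\varepsilon\le\Lambda_{k+1}-\Lambda_k=o(k),\qquad\Lambda_k'=-k+O(1).
\end{equation}

Take $0<a_0<\{\varphi(t_2)-\varphi(t_1)\}/(t_2-t_1)$, and let $t_3$ maximize $\varphi(t)-a_0t$ on $[t_1,t_2]$. Then $t_3>t_1$, and $\varphi(t_3)-\varphi(t)\ge a_0(t_3-t)$ for $t\in[t_1,t_3]$. For large $k$, \eqref{eq:gap} gives $\Lambda_k(t_3-\varepsilon/(2k))\le\Lambda_{k+1}(t_3)$. Applying $U$ and using \eqref{eq:dL},
\[
\tilde\Lambda_{k+1}(\varphi(t_3))-\tilde\Lambda_k(\varphi(t_3))\ge\{k-O(1)\}\,a_0\varepsilon/(2k).
\]
Thus $\tilde e_k(\varphi(t_3))$ is bounded. By monotonicity of $\tilde e_k$, we get $\tilde\Lambda_k'=-k+O(1)$ uniformly on $\varphi([t_1,t_3])$.

\emph{Step 2: $\varphi$ is affine.} Take $t<t'$ in $(t_1,t_3)$. Let $l=l(k)$ be the least integer with $\Lambda_l(t')\ge\Lambda_k(t)$. By \eqref{eq:gap}, $k<l=O(k)$ and $\Lambda_l(t')-\Lambda_k(t)=o(k)$. Pass to a subsequence along which $k/l\to\lambda\in(0,1]$.

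For small $|z|$ and large $k$, the equation $\Lambda_l(\theta_k(z))=\Lambda_k(t+z)$ has a solution, and $\theta_k(z)\to t'+\lambda z$. By \eqref{eq:U}, $\tilde\Lambda_l(\varphi(\theta_k(z)))=\tilde\Lambda_k(\varphi(t+z))$. Subtract the same identity at $z=0$, divide by $l$, and let $k\to\infty$. This gives
\[
\varphi(t'+\lambda z)-\varphi(t')=\lambda\{\varphi(t+z)-\varphi(t)\}.
\]
So if $\varphi$ is differentiable at $t$, it has the same derivative at every $t'\in(t,t_3)$. Points of differentiability are dense, so $\varphi$ is affine on $(t_1,t_3)$. After tilting $\tilde\nu$ and rescaling both carriers, we may assume that $\varphi(t)=at$ there, with $a>0$, and that $\nu_0=\tilde\nu_0=1$.

\emph{Step 3: continuation to $t=-\infty$.} The set $\{t\in\Theta:at\in\tilde\Theta\}$ is an interval unbounded below, and $\Lambda_k$ maps it onto a right half-line. On that half-line the function $U_k(z)=\tilde\Lambda_k(a\Lambda_k^{-1}(z))$ is analytic. It equals $U$ on $\Lambda_k((t_1,t_3))$. By \eqref{eq:gap}, these last intervals overlap for consecutive $k\ge k_0$. Hence each $U_k$ with $k\ge k_0$ agrees with $U_{k_0}$ near $+\infty$.

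With $q=e^t$, we have $\Lambda_k(t)=-kt-\log\nu_k-\log\Pi_k(q)$, where
\[
\Pi_k(q)=\frac{\sum_{j\ge0}(\nu_{k+j}/\nu_k)q^j}{\sum_{j\ge0}\nu_jq^j}=1+(\rho_k-\rho_0)q+O(q^2).
\]
So, for each $k\ge k_0$ and all sufficiently small $q$,
\[
U_{k_0}(\Lambda_k(t))-a\Lambda_k(t)=\log(\nu_k^a/\tilde\nu_k)+E_k(q),\qquad E_k(q)=a\log\Pi_k(q)-\log\tilde\Pi_k(q^a).
\]
The case $k=k_0$ shows that $U_{k_0}(z)-az=\text{const}+O(e^{-\gamma z})$ as $z\to\infty$, with $\gamma=\min(1,a)/k_0$. It follows that $\nu_k^a/\tilde\nu_k$ is the same for all $k\ge k_0$. It also follows that, for each such $k$,
\begin{equation}\label{eq:E}
E_k(q)=O(q^{\gamma k})\quad\text{as }q\to0 .
\end{equation}

If $a>1$, then $E_k(q)=a(\rho_k-\rho_0)q+o(q)$. If $a<1$, then $E_k(q)=-(\rho_k^a-\tilde\rho_0)q^a+o(q^a)$. In both cases \eqref{eq:E} makes $\rho_k$ eventually constant, which is excluded.

So $a=1$. The numerators of $\Pi_k$ and $\tilde\Pi_k$ then coincide, and $E_k(q)=\log(\sum_j\tilde\nu_jq^j/\sum_j\nu_jq^j)$ for every $k\ge k_0$. By \eqref{eq:E}, this analytic function vanishes to infinite order at zero. Hence $\tilde\nu=\nu$, and $\tilde F_{\varphi(t)}=F_t$ on $(t_1,t_3)$.
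\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:closed}]
We use the compactness method for sums of function spaces (Breiman and Friedman, 1985; Bickel et al., 1993, Appendix A.4).

Let $\xi$ be one of the three functions $t$, $y$ and $F_t(y)$ on $\Omega$. Let $\ell_\xi$ be the density of the image of Lebesgue measure on $\Omega$ under $\xi$. The map $g\mapsto g(\xi)/\sqrt{\ell_\xi(\xi)}$ is an isometry from $L^2(\xi(\Omega))$ into $L^2(\Omega)$. A fourth isometry is obtained by multiplying the one for $\xi=t$ by the bounded function
\[
\sqrt3\,(y-y_0)\big/\sqrt{\varrho^2-(t-t_0)^2}.
\]
The two isometries associated with $t$ have orthogonal ranges. Together these ranges consist of the square integrable functions $\psi(t)y+A(t)$. Let $V$ be the sum of the four isometries, defined on the direct sum of their domains.

We claim that $V^*V$ is the identity plus a compact operator. For two different functions $\xi$ and $\xi'$, the map $(\xi,\xi')$ is injective on $\bar\Omega$ and has non-vanishing Jacobian, by \eqref{eq:M} and A2. Each corresponding block of $V^*V$ is thus an integral operator. Its squared Hilbert--Schmidt norm is at most a constant times
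\begin{equation}\label{eq:HS}
\int_\Omega\frac{dt\,dy}{\ell_\xi(\xi)\,\ell_{\xi'}(\xi')}.
\end{equation}

The density $\ell_\xi$ is bounded below on compact subsets of the open interval $\xi(\Omega)$. At a point where $\xi$ attains its maximum or minimum over $\bar\Omega$, the gradient of $\xi$ is normal to the boundary circle. So $\xi$ and $\xi'$ are never extreme at the same point. By compactness, $\max\{\ell_\xi(\xi),\ell_{\xi'}(\xi')\}$ is bounded below on $\Omega$. Hence \eqref{eq:HS} is at most a constant times $\int_\Omega\{1/\ell_\xi(\xi)+1/\ell_{\xi'}(\xi')\}$. This integral is the sum of the lengths of $\xi(\Omega)$ and $\xi'(\Omega)$, which proves the claim.

It follows that $V$ is bounded below on the orthogonal complement of its kernel. Since $I_0\times J_0\subset\Omega$, the left side of the asserted inequality is a continuous seminorm on the domain of $V$. By Lemma~\ref{l:key}, applied with $-h$, this seminorm vanishes on the kernel. The inequality follows.
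\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:stab}]
\emph{Step 1: a linear residual.} By B3, the map $(u,v)\mapsto(u,G(u,v))$ is bi-Lipschitz on $[\delta,1-\delta]^2$. So $\log\partial_vG(u,v)=g(u,G(u,v))$ for a function $g$ that extends to a bounded Lipschitz function on $\R^2$, with bounds uniform over $\M$. For $y\in J$, equation \eqref{eq:q} becomes
\[
\log q_S(y|x)=g(p(x),H(y|x))+\eta_2(x)y-b(\eta_2(x))+c(y),
\]
and the same holds for $\tilde S$. Define
\[
R(x,y)=(\tilde g-g)(p,H)+(\tilde\eta_2-\eta_2)y+\{b(\eta_2)-\tilde b(\tilde\eta_2)\}+(\tilde c-c)(y).
\]
Then $R=\log q_{\tilde S}-\log q_S-\{\tilde g(\tilde p,\tilde H)-\tilde g(p,H)\}$. The densities are bounded below, and $p$ and $H$ are integrals of $q_S$. Therefore $\|R\|_{L^2([0,1]^D\times J)}\lesssim\Delta$.

\emph{Step 2: the predictor.} Let $x^0\in\K$. By B1, B5 and the inverse function theorem, after relabeling the covariates, $(\eta_1,\eta_2,x_3,\ldots,x_D)$ is a coordinate system near $x^0$. It covers a cube of half-side $2\varrho$ centered at the image of $x^0$, and the coordinate map and its inverse have bounded derivatives. The number $\varrho<(y_+-y_-)/2$ and these bounds can be chosen to depend only on $\M$ and $\K$.

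Let $t_0$ be a point of $(\varrho/8)\mathbb Z$ nearest to $\eta_2(x^0)$, and let $y_0$ be the midpoint of $J$. Take $\Omega$, $I_0$ and $J_0$ as in Lemma~\ref{l:closed}. Only finitely many discs arise in this way.

Fix every coordinate except $t=\eta_2$. Along the resulting curve $p$ is constant, so $H$ is a function of $F_t(y)$. Thus $R$ has the form in Lemma~\ref{l:closed}, with
\[
\psi=\tilde\eta_2-\eta_2,\qquad A(t)=b(t)-\tilde b(t+\psi(t)),\qquad B=\tilde c-c .
\]
The constant $d$ depends only on $B$ and $J_0$, so it is the same for all curves and all $x^0$. Square the inequality of Lemma~\ref{l:closed} and integrate over the fixed coordinates. This gives $\|\tilde\eta_2-\eta_2-d\|_{L^2(W)}\lesssim\Delta$, where $W$ is the part of the chart with $|t-t_0|<\varrho/4$. The set $W$ contains a ball of fixed radius around $x^0$, and a bounded number of such balls cover $\K$. The first assertion follows.

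\emph{Step 3: the mean.} The means are uniformly bounded on $\M$, so we may assume that $\Delta$ is small. If $\Delta=0$, apply the argument below with an arbitrarily small positive number in its place. In the chart above, choose one curve on which $\|R\|_{L^2(\Omega)}\lesssim\Delta$. On it, for some constant $e$,
\[
\|\psi-d\|_{L^2(I_0)}+\|A-e\|_{L^2(I_0)}\lesssim\Delta .
\]
Since $t+\psi(t)\in\T$, the interval $I_0+d$ lies in any prescribed neighborhood of $\T$ once $\Delta$ is small enough. By B2, $b$ and $\tilde b$ extend to uniformly bounded analytic functions on a fixed complex neighborhood of $\T$. Thus $\Gamma(t)=b(t)-\tilde b(t+d)-e$ is analytic and bounded on a complex neighborhood of $\bar I_0$ of fixed size, and $\|\Gamma\|_{L^2(I_0)}\lesssim\Delta$.

The Chebyshev coefficients of such a function decay geometrically (Trefethen, 2013, Theorem 8.1). So there is a polynomial of degree $N\lesssim\log(1/\Delta)$ within $\Delta$ of $\Gamma$ in $C^1(I_0)$. Expansion in Legendre polynomials shows that every polynomial $P$ of degree $N$ satisfies
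\[
\int_{-1}^1(1-z^2)P'(z)^2dz\le N(N+1)\int_{-1}^1P(z)^2dz .
\]
Hence the $L^2$ norm of $\Gamma'$ over $|t-t_0|<\varrho/4$ is $\lesssim\Delta\log(1/\Delta)$. Finally, on $W$,
\[
\tilde\mu(\tilde\eta_2)-\mu(\eta_2)=\{\tilde b'(\tilde\eta_2)-\tilde b'(\eta_2+d)\}-\Gamma'(\eta_2).
\]
The term in braces has $L^2(W)$ norm $\lesssim\Delta$ by Step 2. Covering $\K$ as before completes the proof.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\small
\item Ahn, H. and Powell, J. L. (1993). Semiparametric estimation of censored selection models with a nonparametric selection mechanism. \emph{J. Econometrics} 58, 3--29.
\item Andrews, D. W. K. and Schafgans, M. (1998). Semiparametric estimation of the intercept of a sample selection model. \emph{Rev. Econ. Stud.} 65, 497--517.
\item Arellano, M. and Bonhomme, S. (2017). Quantile selection models with an application to understanding changes in wage inequality. \emph{Econometrica} 85, 1--28.
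\item Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} 37, 1034--1054.
\item Bickel, P. J., Klaassen, C. A. J., Ritov, Y. and Wellner, J. A. (1993). \emph{Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins University Press.
\item Borges, R. and Pfanzagl, J. (1965). One-parameter exponential families generated by transformation groups. \emph{Ann. Math. Statist.} 36, 261--271.
\item Breiman, L. and Friedman, J. H. (1985). Estimating optimal transformations for multiple regression and correlation. \emph{J. Amer. Statist. Assoc.} 80, 580--598.
\item Chan, K. C. G. (2013). Nuisance parameter elimination for proportional likelihood ratio models with nonignorable missingness and random truncation. \emph{Biometrika} 100, 269--276.
\item Chernozhukov, V., Fern\'andez-Val, I. and Luo, S. (2018). Distribution regression with sample selection, with an application to wage decompositions in the UK. arXiv:1811.11603.
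\item Das, M., Newey, W. K. and Vella, F. (2003). Nonparametric estimation of sample selection models. \emph{Rev. Econ. Stud.} 70, 33--58.
\item D'Haultf\oe uille, X. and Maurel, A. (2013). Another look at the identification at infinity of sample selection models. \emph{Econometric Theory} 29, 213--224.
\item Escanciano, J. C., Jacho-Ch\'avez, D. and Lewbel, A. (2016). Identification and estimation of semiparametric two-step models. \emph{Quant. Econ.} 7, 561--589.
\item Ferguson, T. S. (1962). Location and scale parameters in exponential families of distributions. \emph{Ann. Math. Statist.} 33, 986--1001.
\item Heckman, J. J. (1979). Sample selection bias as a specification error. \emph{Econometrica} 47, 153--161.
\item Honor\'e, B. E. and Hu, L. (2020). Selection without exclusion. \emph{Econometrica} 88, 1007--1029.
\item Kim, D. and Lee, Y. J. (2026). Point-identifying semiparametric sample selection models with no excluded variable. arXiv:2502.05353.
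\item Miao, W., Ding, P. and Geng, Z. (2016). Identifiability of normal and normal mixture models with nonignorable missing data. \emph{J. Amer. Statist. Assoc.} 111, 1673--1683.
\item Morozov, K. O. (2026). Poisson regression under multivariate sample selection. arXiv:2609.21056.
\item Pan, Z. and Zhang, Y. (2024). Locally robust semiparametric estimation of sample selection models without exclusion restrictions. arXiv:2412.01208.
\item Piccioni, M., Ko{\l}odziejek, B. and Letac, G. (2020). Location and scale behaviour of the quantiles of a natural exponential family. \emph{ESAIM Probab. Stat.} 24, 244--251.
\item Rathouz, P. J. and Gao, L. (2009). Generalized linear models with unspecified reference distribution. \emph{Biostatistics} 10, 205--218.
\item Smith, M. D. (2003). Modelling sample selection using Archimedean copulas. \emph{Econometrics J.} 6, 99--123.
\item Stone, C. J. (1986). The dimensionality reduction principle for generalized additive models. \emph{Ann. Statist.} 14, 590--606.
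\item Trefethen, L. N. (2013). \emph{Approximation Theory and Approximation Practice}. SIAM.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Wojty\'s, M. and Marra, G. (2015). Copula based generalized additive models with non-random sample selection. arXiv:1508.04070.
\item Wojty\'s, M., Marra, G. and Radice, R. (2018). Copula based generalized additive models for location, scale and shape with non-random sample selection. \emph{Comput. Statist. Data Anal.} 127, 1--14.
\end{list}

\end{document}
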